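# The Complexity of Optimal Bayesian Network Search on Every Super-structure

Claude

*Autonomous unpublished manuscript*

**Abstract**

An optimal Bayesian network can be found quickly when its skeleton is confined to a super-structure that splits into weakly connected clusters. We ask which other super-structures are easy, and we determine the complexity of the search for every individual graph, up to a polylogarithmic factor in the exponent. For general decomposable scores, the governing quantity is the treewidth $w$ of the square of the super-structure. Time $2^{O(w\log w)}$ times a polynomial suffices. Under the non-uniform exponential time hypothesis, time $2^{w/\mathrm{polylog}\,w}$ is necessary, even after unlimited preprocessing of the graph. The same holds, with a suitable width, when the number of candidate parent sets of each vertex is limited. For the BDeu and BIC scores with a fixed bound $d\ge3$ on the number of parents, the same hypothesis implies that every super-structure of treewidth $k$ requires time $2^{k/\mathrm{polylog}\,k}$ on binary data sets with polynomially many samples.

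**Keywords:** Bayesian networks, structure learning, super-structure, treewidth, lower bounds

## 1. Introduction

Exact structure learning reaches hundreds of variables when the skeleton is required to lie in a sparse undirected graph, the super-structure (Perrier et al., 2008; Kojima et al., 2010). The algorithm of Kojima et al. (2010) cuts this graph into clusters and merges their solutions, with a cost bound that is factorial in the number of edges leaving a cluster. Those authors described several topologies that their method can handle, but regarded a general complexity analysis as out of reach, because the cost depends so strongly on the graph.

Later work identified graph parameters that make the problem tractable and proved hardness for others (Ordyniak and Szeider, 2013; Ganian and Korchemna, 2021). Each hardness proof constructs its own super-structure. A user who holds one particular graph therefore learns little from them. If that graph decomposes badly, a different algorithm might still exploit some other feature of it.

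In this study, we rule out that possibility for every graph, under a non-uniform version of the exponential time hypothesis. Let $G^2$ be the graph joining the vertices at distance at most two in $G$. We show that optimal search on $G$ with general decomposable scores has complexity exponential in the treewidth $\mathrm{tw}(G^2)$, up to a polylogarithmic factor in the exponent (Theorems 2 and 3). This width differs both from treewidth and from edge cuts. The complete graph $K_t$ forces a cut of $\Theta(t^2)$ edges in every cluster hierarchy, but its width is $t-1$. Subdividing its edges leaves the treewidth at $t-1$ and raises the width to $\Theta(t^2)$. The theorems also cover pruned lists of parent sets.

Scores used in practice are computed from data and cannot distinguish Markov equivalent networks, so they might be easier. We prove that, for BDeu and BIC with a bounded number of parents, every super-structure of treewidth $k$ still requires time $2^{k/\mathrm{polylog}\,k}$ (Theorem 4). Thus, on every super-structure of bounded degree, merging clusters in the best order is optimal up to a polylogarithmic factor in the exponent.

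There are three difficulties. First, the direction of an edge carries only one bit, so a hard instance must be embedded in $G$ without congestion. Second, acyclicity prevents the directions from varying independently. Third, the required scores must be produced by a data set. These are treated in Sections 3, 4.3 and 4.4, respectively.

## 2. Related Works

Given a super-structure $G=(V,E)$ with $n$ vertices and neighborhoods $\mathcal N(v)$, the task is to find a directed acyclic graph (DAG) minimizing

$$\sum_{v\in V}s(v,Pa(v))\quad\text{subject to } Pa(v)\subseteq\mathcal N(v). \tag{1}$$

### 2.1 Search by Decomposition

Friedman et al. (1999) proposed enumerating the orderings of the separators of a cluster tree. Kojima et al. (2010) used edge cuts and ancestral constraints. Ordyniak and Szeider (2013) and Ganian and Korchemna (2021) analyzed related dynamic programs. Our upper bound is a variant of these algorithms. The contribution of this paper lies in the lower bounds.

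### 2.2 Hardness for Classes of Graphs

Structure learning is NP-hard, also in the large-sample limit (Chickering, 1996; Chickering et al., 2004). It is W[1]-hard in the treewidth of the super-structure (Ordyniak and Szeider, 2013). Bonamy et al. (2018) gave a conditional lower bound of $2^{\Omega(k\log k)}$ for feedback arc set at treewidth $k$. All these results concern specially constructed graphs.

### 2.3 Hardness for Individual Graphs

Marx (2010) proved nearly tight lower bounds for constraint satisfaction on arbitrary graph classes, using large domains to absorb congestion. For binary variables, the usual approach is to find a grid minor and draw a hard instance in it (Chandrasekaran et al., 2008; Aboulker et al., 2019). Up to logarithmic factors, this gives the exponent $k^{1/9}$ by Chuzhoy and Tan (2021), or $k^{1/6}$ by the preprint of Hajiaghayi (2026). It cannot exceed $\sqrt k$, because a graph of treewidth $k$ may have only $O(k)$ vertices. We use grids only at a polylogarithmic scale.

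## 3. Wiring a Graph Through Clusters

This section shows that a graph of treewidth $k$ contains every sparse graph of size $k/\mathrm{polylog}\,k$, provided that edges may cross through a fixed gadget. We proceed bottom-up. We first route connections inside one cluster, then assemble clusters, and finally construct the clusters.

### 3.1 Definitions and Tools

Here graphs may have parallel edges. *Subcubic* means of maximum degree at most three. We write $\partial S$ for the set of edges leaving $S$. The integer $\lambda\ge2$ is always such that the graph at hand has at most $2^\lambda$ vertices. A subcubic minor of a graph always occurs in it as a subdivision.

**Definition 1 (expander and universal graph)** *A graph is a $\phi$-expander if $|\partial S|\ge\phi\min\{|S|,|V\setminus S|\}$ for all $S$. It is $m$-universal if every simple graph with at most $m$ vertices plus edges is a minor of it.*

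**Definition 2 (gadget and wiring)** *A gadget $\Gamma$ is a connected graph drawn without crossings in a disc, with four terminals $a,c,b,d$ on the boundary in this cyclic order. Inserting $\Gamma$ into two distinct edges $uu'$ and $vv'$ means replacing them by a new copy of $\Gamma$ and the edges $ua,bu',vc,dv'$. A $\Gamma$-wiring of $H$ is a graph obtained from $H$ by subdivisions and insertions.*

We use the following published results.

- **(T1)** A graph of treewidth $k\ge2$ contains a subdivision of a subcubic graph with $k^{O(1)}$ vertices and treewidth $\Omega(k/\log^{O(1)}k)$ (Chekuri and Chuzhoy, 2015).
- **(T2)** Treewidth $r^{O(1)}$ forces an $r\times r$ grid minor (Chekuri and Chuzhoy, 2016).
- **(T3)** A graph of treewidth $k$ has a set $Z$ of size $\Omega(k)$ with $|\partial S|\ge\min\{|Z\cap S|,|Z\setminus S|\}$ for all $S$. For any nonnegative vertex weights, it also has at most $k+1$ vertices whose removal leaves only components of at most half the total weight (see Reed, 1997).
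- **(T4)** For $\phi<1$, a $\phi$-expander with $t$ vertices and maximum degree $D$ is $t(\phi/(D\lambda))^{O(1)}$-universal (Chuzhoy and Nimavat, 2019, following Kleinberg and Rubinfeld, 1996).
- **(T5)** Suppose that every vertex can send one unit of flow to a set of sinks so that each vertex, sinks included, handles at most $t$ units. Then there is a spanning forest in which each tree has exactly one sink and at most $(1+\lambda)t$ vertices (Chen et al., 2007).
- **(T6)** For $a\ge1$, a connected graph has $2^{O(a\lambda)}$ cuts of size at most $a$ times the minimum (Karger and Stein, 1996).
- **(T7)** On a set of even size at most $2^\lambda$, one can adaptively choose $O(\lambda^2)$ bisections so that, whichever perfect matchings across them are returned, their union is an $\Omega(1)$-expander with positive probability (Khandekar et al., 2009).

We also need two standard elementary facts.

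**(E1)** *Deleting at most $\phi\lambda|V|$ edges splits a graph into induced $\phi$-expanders.* Split repeatedly along a violating cut and charge its edges to the smaller side. Each vertex is charged at most $\lambda$ times.

**(E2)** *A connected graph of maximum degree $D$, with vertex weights in $[0,g]$ and total weight at least $g$, has a partition into connected sets of weight between $g$ and $(D+2)g$.* Repeatedly cut a lowest subtree of weight at least $g$ from a rooted spanning tree, and add the remainder to the last set. This is the grouping technique used by Chekuri et al. (2005).

### 3.2 Routing Inside a Cluster

**Definition 3 (main component and attached set)** *Fix a minor model of the $r\times r$ grid in a graph $C$. A row or column is the union of the corresponding branch sets. If $|X|<r$, some column avoids $X$, so all rows avoiding $X$ lie in one component of $C-X$. We call it the main component $M(X)$. A connected set $B$ is $q$-attached if $B\subseteq M(X)$ whenever $|X|\le q$ and $X\cap B=\emptyset$.*

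The next lemma is a polynomial variant of the rooted grid theorem of Marx et al. (2017).

**Lemma 1** *Let $1\le q\le p$ and $r\ge7q^2p$, and let $J\subseteq\{1,\dots,p\}$ have size $q$. Let $B_1,B_2,\dots$ be disjoint $q$-attached sets, and let $T$ consist of at most $q$ of their vertices. Then there is a $p\times p$ subgrid whose branch sets in the first row and the columns $J$ can be enlarged to cover $T$. Its branch sets remain connected and disjoint, and none contains vertices of $T$ from two different sets $B_i$.*

**Proof** Assume $T\neq\emptyset$. Choose a smallest set $X$ such that $M(X)$ avoids $T$. Then $|X|\le q$. Moreover,

$$|S|<r\ \text{ and }\ M(S)\cap X=\emptyset\quad\Longrightarrow\quad |S|\ge|X|, \tag{2}$$

because in that case $M(S)\subseteq M(X)$.

Each $B_i$ that meets $T$ also meets $X$, since it is attached. Take a spanning forest of such a $B_i$ with exactly one vertex of $X$ in each tree, and join every vertex of $T\cap B_i$ to $X$ along its tree. These paths avoid $M(X)$. It remains to link $X$ to a subgrid.

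Choose $5q^2$ subgrids of side $p$ on disjoint sets of rows, all below the first $2q^2$ rows. Discard those lying on a row that meets $X$. At least $4q^2$ remain, and their vertex sets $U_i$ lie in $M(X)$. For each $i$ and each column in $J$, choose a *target*: a vertex in the branch set immediately above $U_i$ that has a neighbor in the branch set below it.

It suffices to find, for some $i$, a family of $|X|$ disjoint paths from $X$ to the targets in $C-U_i$. Such paths use all of $X$, so they stay in $X\cup M(X)$. Together with the tree paths, they give the required enlargement.

Suppose that this fails for every $i$. By Menger's theorem, a set $S_i$ with $|S_i|<|X|$ separates $X$ from the targets in $C-U_i$. Let $K_i$ be the set reachable from $X\setminus S_i$ in $C-U_i-S_i$. The set $S_i$ avoids the part above $U_i$ of some column in $J$, one of the first $2q^2$ rows, and some column disjoint from $U_i$. Hence every row avoiding $S_i\cup U_i$ is connected to a target in $C-U_i-S_i$, and so it avoids $K_i$.

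Thus $K_i\cup S_i$ meets fewer than $q$ of the sets $U_j$. The resulting conflict graph is $(2q-1)$-colorable. We can therefore keep $q+1$ indices such that no $K_i\cup S_i$ meets any $U_j$.

For $1\le j\le q+1$, let $A_j$ consist of the vertices in at least $j$ of the sets $K_i$. Define $A_j^+$ in the same way from the sets $K_i\cup S_i$, and put $S^j=A_j^+\setminus A_j$. Then $X\subseteq A_j^+$ and

$$\sum_j|S^j|=\sum_i|S_i|\le(q+1)(|X|-1)<q^2.$$

Every neighbor of a vertex of $K_i$ lies in $K_i\cup S_i\cup U_i$. If the vertex also belongs to another $K_{i'}$, its neighbors cannot lie in $U_i$. So for $j\ge2$, the set $A_j$ is a union of components of $C-S^j$. One of the first $2q^2$ rows avoids all $S_i$, and hence avoids $A_j^+$. Therefore $M(S^j)$ avoids $X$, and (2) gives $|S^j|\ge|X|$. Summing over $j\ge2$ yields $q|X|\le(q+1)(|X|-1)$, which contradicts $|X|\le q$. ■

### 3.3 Assembling Clusters

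**Definition 4 (group graph)** *Let the vertices of $G$ be partitioned into clusters, and each cluster into connected sets called groups. The group graph $\hat G$ has the groups as vertices. Two groups are adjacent if they are in the same cluster or are joined by an edge of $G$.*

The group graph treats each cluster as if it could make any number of connections. We show that logarithmically many suffice. From now on, $q=18\lambda$.

**Lemma 2** *For every gadget $\Gamma$ there is $r_0=O(\lambda^3)$ with the following property. Suppose that each cluster has at most $\nu$ groups. Suppose also that each cluster with several groups contains a grid model of side at least $r_0$ to which all its groups are $q$-attached. Let $H$ be a simple subcubic graph, and let $\hat G$ be $3\nu^2|V(H)|$-universal. Then:*

*(a) some $\Gamma$-wiring of $H$ is a minor of $G$;*

*(b) if the branch sets of each grid model are pairwise adjacent, then $H$ is a minor of $G$.*

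**Proof** Replace each vertex of $H$ by $\nu$ copies and each edge by a complete bipartite graph. The result has a minor model in $\hat G$. Choosing one copy of each vertex independently and uniformly gives a model of $H$. A cluster meets at most $\nu$ of the original branch sets. So it meets at least $j$ chosen ones with probability at most $\binom\nu j\nu^{-j}\le1/j!$. Since $(\lambda+2)!>2^\lambda$, there is a choice in which every cluster meets at most $2\lambda$ branch sets.

Shrink each branch set to a minimal connected set containing its at most three points of attachment. It then has at most three groups in any cluster. Indeed, clusters are cliques of $\hat G$, so one path from each attachment to its first group in the cluster is enough. Consequently, $\hat G$ contains a subdivision $F$ of $H$ with at most $6\lambda$ vertices in each cluster.

Represent each edge of $F$ between different clusters by an edge of $G$. Contract each cluster that is a single group. In any other cluster, let $T$ be the set of ends of the representing edges, so $|T|\le q$. Apply Lemma 1 with $p$ a large constant multiple of $q$ and with well-spaced columns $J$. Contract the resulting branch sets to obtain a $p\times p$ grid.

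For (b), give each group of $F$ one private grid vertex, together with the first-row vertices that contain its elements of $T$. All grid vertices are adjacent, so this is a model of $F$.

For (a), give each group of $F$ its own horizontal line in the grid. From each first-row vertex containing elements of $T$, draw a vertical line down to the line of the corresponding group. For each edge of $F$ inside the cluster, draw a separate vertical line between the lines of its ends. Keep parallel lines a large constant distance apart.

If crossings are not regarded as intersections, the lines of all clusters and the representing edges form a graph with $F$ as a minor. Keep only a subdivision of $H$ in this graph. Around each remaining crossing, use a square of the grid to model $\Gamma$, with its terminals attached to the four arms. A square of constant size suffices, since $\Gamma$ is a fixed graph drawn in a disc. The result is a model of a $\Gamma$-wiring of $H$. ■

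### 3.4 Graphs Whose Small Sets Expand

No crossings are needed when all sets up to a polylogarithmic size expand.

**Lemma 3** *There is a constant $c_0$ such that the following holds. Let $D\ge2$ and $L=(D\lambda)^{c_0}$. If $G$ has maximum degree at most $D$ and*

$$|\partial S|\ge\min\{|S|,|V\setminus S|,L\}/D\quad\text{for all }S, \tag{3}$$

*then $G$ is $\mathrm{tw}(G)/L$-universal.*

**Proof** We may assume $\mathrm{tw}(G)\ge2L$. A parameter $\Lambda$ will be fixed below as a power of $D\lambda$, and $c_0$ is chosen after it. Call a quantity *moderate* if it is at most $(D\lambda)^{O(1)}$, with an exponent independent of $\Lambda$ and $c_0$.

*Step 1: finding small expanders.* Let $U\ne\emptyset$ satisfy $|\partial U|\le|U|/(4D)$. Apply (E1) to $G[U]$ with $\phi=1/(8D\lambda)$. The boundaries of the pieces have total size at most $|U|/(2D)$. Some piece $P$ thus has $|\partial P|<|P|/D$, and (3) gives $|P|>L$. By (T4), it is $|P|/\kappa_0$-universal for a moderate $\kappa_0$.

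Take a cubic graph with $O(\Lambda)$ vertices and treewidth at least $2\Lambda$. For large $c_0$, the piece $P$ contains $\Omega(|P|/(\kappa_0\Lambda))$ disjoint models of it. One model has at most $\kappa_1\Lambda$ vertices, with $\kappa_1$ moderate. Apply (E1) to the graph induced by this model, with $\phi_1=1/(\kappa_1\lambda)$. At most $\Lambda$ edges are deleted, so some piece has treewidth at least $\Lambda$. Hence $U$ contains a *core*, that is, an induced $\phi_1$-expander with between $\Lambda$ and $\kappa_1\Lambda$ vertices.

*Step 2: forming clusters.* Take a maximal family of disjoint cores. Every nonempty set $U$ of uncovered vertices has $|\partial U|>|U|/(4D)$. By the max-flow min-cut theorem, all uncovered vertices can send one unit each to the cores, with at most $4D$ units on an edge. By (T5), there is a spanning forest rooted at the core vertices whose trees have at most $t=(1+\lambda)(4D^2+1)$ vertices. A cluster consists of a core and its trees. Its size is between $\Lambda$ and $\nu=t\kappa_1\Lambda$.

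Consider a cut of size $e$ inside a cluster. One side has at most $e/\phi_1$ core vertices, and at most $e$ trees are split. That side has at most $2te/\phi_1$ vertices. So every cluster is a $\phi_2$-expander, where $1/\phi_2=2t/\phi_1$ is moderate.

*Step 3: forming groups.* Choose a moderate integer $r>\max\{r_0,qD/\phi_2\}$, with $r_0$ from Lemma 2 for any fixed gadget. By (T4), if $\Lambda$ is large enough, each cluster has a $K_{r^2}$ minor. Regard it as a grid model. By (E2), split each cluster into groups with between $r$ and $(D+2)r$ vertices.

After at most $q$ vertices are removed from a cluster, all components but one have at most $qD/\phi_2<r$ vertices. Every untouched row and every untouched group lies in the remaining component. Hence the groups are $q$-attached. At most $h=D(D+2)r$ edges leave a group, and $h$ is moderate.

*Step 4: splitting the edges.* This step and the next follow Rao and Zhou (2010). Let $Q$ be obtained by contracting the clusters. By (3), every cut of $Q$ has at least $\Lambda/D$ edges. Let $R=O(\lambda^2)$ be the number of rounds in (T7), and put $\beta=1/(8Rh^3)$.

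Each group picks uniformly one of its edges to other clusters, if it has any. An edge survives if both its groups pick it. It then receives one of $2R$ colors uniformly at random. A cut of $Q$ of size $c$ contains at least $c/(2h)$ edges no two of which share a group. These edges receive a given color independently, each with probability at least $1/(2Rh^2)$. By Chernoff's bound, fewer than $\beta c$ of them do so with probability at most $e^{-\beta c/4}$.

Fix $\Lambda$ large enough for Step 3 and so that $\beta\Lambda/D$ is a large multiple of $\lambda$. By (T6) and a union bound, there is an outcome in which every color has at least a $\beta$ fraction of every cut. In particular, each color forms a connected spanning subgraph of $Q$.

*Step 5: embedding an expander.* We have $\mathrm{tw}(Q)+1\ge\mathrm{tw}(G)/\nu$. Take a set $Z$ for $Q$ as in (T3). For each color, use (E2) to partition $Q$ into parts that are connected in that color and contain between $\lceil1/\beta\rceil$ and $(D\nu+2)\lceil1/\beta\rceil$ vertices of $Z$. Greedily choose $Y\subseteq Z$, of even size at least $|Z|/(D\lambda)^{O(1)}$, with at most one vertex in each part of each partition.

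Consider a cut with at least $a$ vertices of $Y$ on each side. We claim that it has at least $a/2$ edges of each color. This is clear if it splits at least $a/2$ parts of that color. Otherwise, each side contains at least $a/2$ whole parts, and thus at least $a/(2\beta)$ vertices of $Z$. The claim then follows from (T3) and Step 4.

Consequently, any two colors contain edge-disjoint paths that match the halves of any bisection of $Y$. Play the game (T7) with two new colors in each round. This gives an $\Omega(1)$-expander on $Y$ of degree at most $R$, whose edges are represented by edge-disjoint paths of surviving edges.

Each group meets at most one surviving edge, and clusters are cliques of $\hat G$. The paths therefore become vertex-disjoint paths in $\hat G$. For each $y\in Y$, contract the end groups of the paths that end at $y$. This exhibits the expander as a minor of $\hat G$.

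By (T4) and Lemma 2(b), every simple subcubic graph with at most $\mathrm{tw}(G)/(D\lambda)^{O(1)}$ vertices is a minor of $G$, where the exponent does not depend on $c_0$. Every graph with $m$ vertices plus edges is a minor of a subcubic graph with $O(m)$ vertices. Choosing $c_0$ large completes the proof. ■

### 3.5 Partitioning a General Graph into Clusters

Let $G_0$ be connected and subcubic, with a nonempty set $Z$ as in (T3). Put $\alpha=1/(6\lambda)$.

**Definition 5 (port and linked set)** *The ports of $S\subseteq V(G_0)$ are the edges of $\partial S$ and the vertices of $Z\cap S$. Each is located at a vertex of $S$, and their number is $\mathrm{out}(S)$. The set $S$ is linked if, whenever it is split into two sides carrying $a$ and $b$ of its ports, at least $\alpha\min\{a,b\}$ edges join the sides.*

Singletons and $V(G_0)$ are linked. Every nonempty set has a port, so linked sets are connected. The next lemma uses the well-linked decompositions of Räcke (2002) and Chuzhoy (2012).

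**Lemma 4** *Let $S$ be linked and $4\le L\le2^\lambda$. Then $S$ has a partition into linked parts, each with at most $L$ ports, such that:*

*(a) contracting the parts of $G_0[S]$ gives treewidth at least $\alpha\,\mathrm{out}(S)/L-1$;*

*(b) if $A\subseteq S$ and $\mathrm{out}(A)\le\alpha L/2$, then the parts contained in $A$ have at most $4\,\mathrm{out}(A)/\alpha$ ports in total.*

**Proof** Among partitions into linked parts with at most $L$ ports each, choose one with the fewest ports in total. The partition into singletons is a candidate.

For (a), weight the contracted graph by the ports of $S$, and take a separator $X$ as in (T3). Since $S$ is linked, each remaining component has weight at most $1/\alpha$ times its number of edges to $X$. Thus $\mathrm{out}(S)\le L|X|/\alpha$.

For (b), we first show that a union $A'$ of parts with $\mathrm{out}(A')\le L$ has at most $2\,\mathrm{out}(A')$ ports summed over its parts. Starting from $A'$, repeatedly split any set that is not linked along a violating cut. A set with $a+b$ ports, where $a\le b$, is replaced by sets with $a+e$ and $b+e$ ports, where $e<\alpha a$. Neither number exceeds $a+b$. The function $\zeta(x)=x(1+\lambda^{-1}\log_2x)$ has derivative at most 3 on $[1,2^\lambda]$. Hence

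$$\zeta(a+e)+\zeta(b+e)\le\zeta(a+b)-a/\lambda+6e\le\zeta(a+b).$$

The final sets have at most $\zeta(\mathrm{out}(A'))\le2\,\mathrm{out}(A')$ ports in total. The assertion follows from minimality.

Now round $A$ to a union $A'$ of parts, including a part when at least half of its ports are located in $A$. If $e$ edges of a part cross the boundary of $A$, rounding this part adds at most $e/\alpha$ ports, because the part is linked. Thus $\mathrm{out}(A')\le2\,\mathrm{out}(A)/\alpha\le L$. Every part contained in $A$ lies in $A'$, which proves (b). ■

### 3.6 Resulting Embedding

**Theorem 1** *For every gadget $\Gamma$ there is a constant $c$ such that the following holds. If $G$ has treewidth $k\ge c$ and $H$ is a simple subcubic graph with at most $k/\log^ck$ vertices, then some $\Gamma$-wiring of $H$ is a minor of $G$.*

**Proof** By (T1) and (T3), pass to a connected subcubic minor $G_0$ with $k^{O(1)}$ vertices and a set $Z$ of size at least $k/\log^{O(1)}k$. Take $\lambda=\Theta(\log k)$. Choose the following integers in order. All are polynomial in $\lambda$, and thus at most $2^\lambda$ for large $k$.

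- $L_0=20q/\alpha^2$ and $r>\max\{r_0,2L_0\}$.
- $g>7q/\alpha$, so large that treewidth $\alpha g/L_0-1$ forces an $r\times r$ grid minor by (T2).
- $D$, a large constant multiple of $g/\alpha$, and $L=(D\lambda)^{c_0}$.

Apply Lemma 4 to $V(G_0)$ with the bound $L$, and use its parts as clusters. A cluster with fewer than $g$ ports is one group. By (E2), split every other cluster into groups that carry between $g$ and $5g$ of its ports.

*The groups are attached.* Let $C$ be a cluster with several groups. Apply Lemma 4 to $C$ with the bound $L_0$, and call these smaller parts cells. By (a), $C$ has an $r\times r$ grid model whose branch sets are unions of cells.

Let $X\subseteq C$ with $|X|\le q$. Let $A$ be the union of $X$ and the components of $C-X$ that carry at most half of the ports of $C$. Since $C$ is linked, $A$ carries at most $4q+3q/\alpha\le7q/\alpha<g$ of these ports. So $A$ contains no group, and $C\setminus A$ is a single component of $C-X$. Also $\mathrm{out}(A)\le10q/\alpha=\alpha L_0/2$. By (b), $A$ contains at most $2L_0<r$ cells, and hence no row. All rows and groups avoiding $X$ thus lie in $C\setminus A$, as required.

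*The group graph is universal.* Define $G'$ on the groups as follows. Keep all edges of $G_0$ between different clusters, and put a bounded-degree $\Omega(1)$-expander on the groups of each cluster. Up to parallel edges, $G'$ is a subgraph of $\hat G_0$. Its maximum degree is at most $D$. By Lemma 4(a), $\mathrm{tw}(G')\ge\alpha|Z|/L-1$.

Consider a cut of $G'$ of size $e$. In each cluster, move the groups on the minority side to the other side. Only $O(e)$ groups move. We obtain two complementary unions of clusters joined by $O(ge)$ edges. Let $A$ be the one with fewer vertices of $Z$, so that $\mathrm{out}(A)\le2|\partial A|=O(ge)$.

If $\mathrm{out}(A)>\alpha L/2$, then $e\ge L/D$. Otherwise, Lemma 4(b) shows that $A$ contains $O(ge/\alpha)$ groups, so one side of the original cut has at most $De$ groups. Thus $G'$ satisfies (3).

By Lemma 3, $\hat G_0$ is $k/\log^{O(1)}k$-universal. Lemma 2(a), with $\nu=L$, completes the proof. ■

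## 4. Complexity of Optimal Search

We first fix the model of computation and the width. We then prove the upper bound and the two lower bounds.

### 4.1 Model and Width

An algorithm tailored to one super-structure is modeled by a Boolean circuit that outputs an optimal DAG. This allows unlimited preprocessing of the graph. The size of a circuit counts its gates and inputs. We assume the non-uniform exponential time hypothesis in the following form.

**Hypothesis (H)** *For some $\delta>0$ and all large $m$, every circuit that decides satisfiability of 3-CNF formulas with $m$ clauses has size at least $2^{\delta m}$.*

Suppose that these formulas reduce to a problem with $\ell$ input bits by circuits of size $\ell^{O(1)}$. A circuit of size $S$ for that problem then satisfies $S\ge\ell$ and $S+\ell^{O(1)}\ge2^{\delta m}$. Hence $S\ge2^{\Omega(m)}$, and it suffices to construct such reductions.

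Both reductions start from a standard verifier $U_m$. It has $O(m\log m)$ XOR and OR gates, one output, free inputs, and control inputs. A formula determines the control inputs in polynomial time, and it is satisfiable exactly when some free input gives output 1. To build $U_m$, feed the $3m$ variable occurrences, sorted by variable, through a Beneš permutation network to the clauses. The controls set the switches and negations, and specify which consecutive occurrences must be equal.

**Definition 6 (budget and width)** *A budget assigns an integer $1\le b(v)\le|\mathcal N(v)|+1$ to each vertex. It allows a list of at most $16^{b(v)}$ candidate parent sets at $v$, including $\emptyset$. The bipartite graph $\Phi$ has a node $x_v$ and nodes $f_v^1,\dots,f_v^{b(v)}$ for each $v$. Each $f_v^i$ is adjacent to $x_u$ for all $u\in\mathcal N[v]=\mathcal N(v)\cup\{v\}$. The width is $w(G,b)=\mathrm{tw}(\Phi)$.*

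The *full budget* $b(v)=|\mathcal N[v]|$ allows all parent sets and gives problem (1).

### 4.2 Upper Bound

**Theorem 2** *Given lists within the budget and their scores, an optimal DAG can be found in time $2^{O(w\log w)}$ times a polynomial in the input length, where $w=w(G,b)$. For the full budget, $\mathrm{tw}(G^2)\le w\le\mathrm{tw}(G^2)+1$.*

**Proof** Consider a tree decomposition of $\Phi$. Call $v$ *local* if some bag contains all $x_u$ with $u\in\mathcal N[v]$. Otherwise, by the Helly property of subtrees, two of these nodes have disjoint subtrees. The subtree of every $f_v^i$ contains the path between them. The bags containing all $f_v^i$ then form a nonempty subtree $\tau_v$. By the Helly property again, $\tau_v$ meets the subtree of every $x_u$ with $u\in\mathcal N[v]$.

For the full budget, replace the nodes $f_v^i$ by the equally many $x_u$, $u\in\mathcal N[v]$, throughout each $\tau_v$. Delete the remaining $f$-nodes. This decomposes $G^2$ without increasing the width. Conversely, $\mathcal N[v]$ is a clique of $G^2$, so each $f_v^i$ can be added to a decomposition of $G^2$ in a new leaf bag. This proves the inequalities.

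For the algorithm, compute a decomposition of $\Phi$ of width $O(w)$ in time $2^{O(w)}$ times a polynomial (Korhonen, 2021). Add $x_v$ to the bags of $\tau_v$ for each nonlocal $v$. The state of a bag consists of an ordering of its $x$-nodes and a listed parent set for each $v$ whose subtree $\tau_v$ contains the bag. Every chosen parent that is present in the bag must precede its child. There are $2^{O(w\log w)}$ states.

A nonlocal vertex is scored in one bag of $\tau_v$. A local vertex is scored in one bag containing its closed neighborhood, by its best listed set of predecessors. Orderings that agree on adjacent bags extend to a global ordering. So consistent states describe a DAG, and every DAG gives consistent states of no greater score. Dynamic programming therefore finds the optimum. ■

Suppose that $G$ has treewidth $k$ and maximum degree $\Delta$, and that parent sets have bounded size. The same program, run on a decomposition of $G$, takes time $(k\Delta)^{O(k)}$ times a polynomial.

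### 4.3 Lower Bound for Decomposable Scores

**Theorem 3** *Assume (H). There is a constant $c$ such that every super-structure $G$ and every budget $b$ with $w=w(G,b)\ge c$ admit lists within the budget with the following property. Every circuit that finds an optimal DAG from integer scores of $O(n)$ bits on these lists has size at least $2^{w/\log^cw}$.*

Unlisted sets can be given prohibitive scores. So problem (1) on any graph $G$ obeys a lower bound of this form with $\mathrm{tw}(G^2)$ in place of $w$.

**Proof** *Step 1: an ordering that preserves the width.* By (T1), $\Phi$ has a subcubic subgraph $F$ of treewidth $w/\log^{O(1)}w$. Call an edge $uv$ of $G$ *used* if $F$ joins $x_u$ to some $f_v^i$, or $x_v$ to some $f_u^i$. Each $x$-node accounts for at most three used edges. Thus every subgraph formed by used edges has average degree at most six. We can therefore order $V$ so that each vertex has at most six used edges to later vertices.

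Let $\Phi'\subseteq\Phi$ retain the edge $x_uf_v^i$ exactly when $u=v$, or when $uv$ is used and $u$ is earlier than $v$. Take a tree decomposition of $\Phi'$. Add $x_v$ to every bag that originally contains a node $f_v^i$, or a node $x_u$ with $uv$ used and $u$ earlier than $v$.

These nodes, together with $x_v$, are connected in $\Phi'$. So the bags containing $x_v$ still form a subtree. Bags grow by a factor of at most seven. An edge $x_vf_u^i$ of $F$ that is missing from $\Phi'$ is now covered by a bag containing $x_u$ and $f_u^i$. Hence $\mathrm{tw}(\Phi')+1\ge\mathrm{tw}(F)/7$. Applying (T1) again, we obtain a connected subcubic subgraph $F'\subseteq\Phi'$ of treewidth $w/\log^{O(1)}w$. It has $O(n)$ nodes.

*Step 2: a quadratic problem on $F'$.* A *quadratic function on a graph* is an integer polynomial with one 0/1 variable per vertex, whose nonconstant monomials correspond to vertices or edges. The nonnegative penalties

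$$(z+z'+z''-2y)^2,\qquad zz'+(z+z')(1-2z'')+z''$$

express $z''=z\oplus z'$, with an auxiliary bit $y$, and $z''=z\vee z'$. Sum them over the gates of $U_m$, and add linear penalties fixing the controls and the output. The minimum is zero exactly when the formula is satisfiable. The underlying graph is a minor of a fixed subcubic graph $H$ with $O(m\log m)$ vertices.

A quadratic function on a minor lifts to one on the host graph with the same minimum. It suffices to add large multiples of $(z-z')^2$ along spanning trees of the branch sets.

Let $\Gamma$ consist of a path $d,a,c,b$, a vertex $z$ adjacent to all four, and one vertex inside each of the three resulting triangles, adjacent to its corners. Placing the XOR penalty on each triangle forces $z=a\oplus c$, $d=c$ and $b=a$, and leaves $a,c$ free.

When $\Gamma$ is inserted into $uu'$ and $vv'$, add large multiples of these penalties and of $(u-a)^2+(v-c)^2$. Replace the monomials $uu'$ and $vv'$ by $bu'$ and $dv'$. The minimum is unchanged, and the bit length of the sum of the absolute coefficients grows by a constant.

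By Theorem 1, for some $m=w/\log^{O(1)}w$, a fixed $\Gamma$-wiring of $H$ is a minor of $F'$. Each formula with $m$ clauses thus gives a quadratic function $Q$ on $F'$, with coefficients of $O(n)$ bits, whose minimum is zero exactly when the formula is satisfiable.

*Step 3: bits as directions.* Let $R_v$ be the set of $u\ne v$ such that $F'$ joins $x_u$ to some $f_v^i$. Let $R_v^*=\{u:v\in R_u\}$. The vertices of $R_v$ are earlier than $v$, and those of $R_v^*$ are later. For $\xi\in\{0,1\}^V$, define

$$P_v(\xi)=\{u\in R_v:\xi_u=0\}\ \cup\ \{u\in R_v^*:\xi_v=1\}.$$

The list of $v$ consists of all sets $P_v(\xi)$. It contains $\emptyset$ and has at most $2^{3b(v)+1}\le16^{b(v)}$ members.

For each $\xi$, these sets orient every pair $\{u,v\}$ with $u\in R_v$ exactly once. The result is acyclic. A topological ordering lists the vertices with $\xi_v=0$ in the order of Step 1, followed by the other vertices in the reverse order.

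Conversely, take a DAG of listed sets that orients all these pairs. If $R_u^*\ne\emptyset$, put $\xi_u=1$ exactly when $R_u^*\subseteq Pa(u)$. Then $u\in R_v$ is a parent of $v$ exactly when $\xi_u=0$. Hence the DAGs with the largest number of arcs are precisely those given by some $\xi$.

Since $F'$ is bipartite, we can write $Q=\sum_vQ_v$, where $Q_v$ involves only the nodes $f_v^i$ and the nodes $x_u$ with $u\in R_v\cup\{v\}$. Let $\bar Q_v(P)$ be the minimum of $Q_v$ over the values of the nodes $f_v^i$ and over the values $\xi$ of the $x$-nodes with $P_v(\xi)=P$. The set $P$ determines $\xi$ on $R_v$. It also determines $\xi_v$ unless $R_v^*=\emptyset$, in which case $x_v$ occurs only in $Q_v$.

Set $s(v,P)=\bar Q_v(P)-K|P|$, where $K$ exceeds twice the sum of the absolute coefficients of $Q$. Every optimal DAG then has the largest number of arcs, and its score is $\min Q-K\sum_v|R_v|$. This decides satisfiability.

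The lists do not depend on the formula. The nodes $f_v^i$ are pairwise nonadjacent, so they can be minimized separately, and the scores are computable in time polynomial in their total length. Section 4.1 gives the bound. ■

### 4.4 Lower Bound for BDeu and BIC

We use negative logarithmic scores, so that smaller values are better. The equivalent sample size $\eta>0$ of BDeu is fixed.

**Theorem 4** *Assume (H). Fix BDeu or BIC, and a bound $d\ge3$ on the number of parents. There is a constant $c$ such that every super-structure $G$ with $n$ vertices and treewidth $k\ge c$ has a sample size $N\le n^c$ with the following property. Every circuit that finds an optimal DAG from $N$ samples of $n$ binary variables has size at least $2^{k/\log^ck}$. This holds even under the promise that every network that is optimal without the super-structure, under the same bound $d$, has its skeleton in $G$.*

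**Proof** *Step 1: an orientation problem.* Consider systems on subcubic graphs with a bit $y_{v,e}$ for each vertex $v$ and each incident edge $e$. Each edge $e=uv$ prescribes the value of $y_{u,e}\oplus y_{v,e}$, called its *shift*. Each vertex imposes one of four relations on its bits:

- *zero*, at degree one: the bit is 0;
- *equality*, at degree two or three: all bits are equal;
- *parity*, at degree three: the sum is even;
- *OR*, at degree three: a designated bit is the disjunction of the other two.

Each relation contains the zero tuple, and none contains a tuple with exactly one 1. This property will give score equivalence.

Express $U_m$ as such a system, using equality for fan-out. A free input is an equality vertex of degree two whose edges both enter an OR vertex. The controls and the output are leaves. Then place a parity vertex with a new pendant leaf on every edge. By choosing the values at the new leaves, we can give each original edge any total shift, whatever the other shifts are. In particular, we can set the controls and require output 1. Finally, subdivide every edge by an equality vertex. Call the resulting graph $H$.

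Let $\Gamma$ be built from the $2\times3$ grid with rows $a_1a_2a_3$ and $b_1b_2b_3$. Put equality at $a_1,a_3,b_2$ and parity at $a_2,b_1,b_3$. Subdivide every edge and attach a new terminal to each corner, all new vertices imposing equality. This is the classical XOR crossover (see McColl, 1981). Bits $y,y'$ entering at $a_1,a_3$ produce $y\oplus y'$ in the middle, $y'$ at $b_1$, and $y$ at $b_3$. Shifts only add constants. By induction, a system on a $\Gamma$-wiring of $H$, with any shifts, is equivalent to the system on $H$ with some shifts.

These wirings are subcubic. By Theorem 1, for some $m=k/\log^{O(1)}k$, one of them is a subgraph of $G$. It is triangle-free, no two of its vertices of degree three are adjacent, and every leaf has a neighbor of degree two. Give all its edges shift 1. Deleting a leaf, and imposing zero on its neighbor, has the same effect as changing the value of that leaf to 1. Hence, for each formula, deleting suitable leaves gives a subgraph $F\subseteq G$ whose system is solvable exactly when the formula is satisfiable.

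Read $y_{v,e}=1$ as saying that $e$ points into $v$. The solutions are then orientations of $F$. They are acyclic, because every cycle has a vertex of degree two, which must be a source or a sink.

*Step 2: a score-equivalent objective.* For $P\subseteq\mathcal N_F(v)$, put $s_0(v,P)=-|P|$ if $P$ satisfies the relation at $v$, and $s_0(v,P)=1-|P|$ otherwise. For vertices outside $F$, put $s_0(v,\emptyset)=0$. A DAG within $F$ has total score $-|E(F)|$ if it is a solution, and at least $1-|E(F)|$ otherwise. Moreover, $s_0(v,P)=0$ whenever $|P|\le1$.

Call $\{v\}\cup T$ a *star* if $\emptyset\ne T\subseteq\mathcal N_F(v)$. Since $F$ is triangle-free, a star with at least three vertices has a unique center. Möbius inversion therefore gives numbers $\gamma_S$, depending only on the star $S$, such that

$$s_0(v,P)=\sum_{\emptyset\ne T\subseteq P}\gamma_{T\cup\{v\}}. \tag{4}$$

Here $\gamma_S=0$ when $|S|=2$, and inspection of the four relations gives $|\gamma_S|\le4$. This expresses the objective through the characteristic imset of Studený et al. (2010).

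*Step 3: scores of nearly uniform data.* Write the samples as vectors in $\{\pm1\}^V$. Let $\chi_S$ be the product of the coordinates in $S$, and let $a_S$ be its sample mean. Put $\theta=\sqrt{(\ln N)/N}$, and suppose that $a_S=O(\theta)$ for $1\le|S|\le d+1$.

Let $T$ be a set of $t\le d+1$ variables. Its empirical distribution is $2^{-t}(1+\sum_{\emptyset\ne S\subseteq T}a_S\chi_S)$. Its entropy is therefore

$$h_T=t\ln2-\tfrac12\sum_{\emptyset\ne S\subseteq T}a_S^2+O(\theta^3).$$

Both scores have the form $s(v,P)=\psi(P\cup\{v\})-\psi(P)$. For BIC, $\psi(T)=Nh_T+\frac12(2^t-1)\ln N$. For BDeu,

$$\psi(T)=\ln\eta^{(N)}-\sum_x\ln(\eta2^{-t})^{(N_x)},$$

where the $N_x$ are the cell counts of $T$, and $z^{(j)}=z(z+1)\cdots(z+j-1)$. Stirling's formula gives

$$\ln z^{(j)}=j\ln j-j+(z-\tfrac12)\ln j+\mathrm{const}(z)+O(1/j).$$

Since $N_x=2^{-t}N(1+O(\theta))$, the BDeu value of $\psi(T)$ equals the BIC value, plus a constant depending only on $t$ and $\eta$, plus $O(\theta)$.

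Apply Möbius inversion to the terms that depend only on $t$. In both cases, we obtain numbers $\mu_j=\frac12\ln N+O(1)$, independent of the data, such that

$$s(v,P)=N\ln2+\sum_{v\in S\subseteq P\cup\{v\}}\Big(\mu_{|S|}-\tfrac N2a_S^2\Big)+O(N\theta^3). \tag{5}$$

*Step 4: the data set.* Take a multiset $\Omega\subseteq\{\pm1\}^V$ of size $B=n^{O(d)}$ that is uniform on every $d+5$ coordinates (Alon et al., 1986). For a star $S$, let $\Omega_S$ consist of two copies of each row of $\Omega$ with $\chi_S=1$. It has $B$ rows. For $1\le|T|\le d+1$,

$$\sum_{\Omega_S}\chi_T=\sum_\Omega(1+\chi_S)\chi_T,$$

which is $B$ if $T=S$ and 0 otherwise. Such blocks adjust one coefficient at a time, as in Alon et al. (2003).

Let $N=(Bn)^3$. For each star $S$, take $t_S$ copies of $\Omega_S$, where $t_S$ is an integer nearest to

$$B^{-1}\sqrt{2N(\mu_{|S|}-\gamma_S)}.$$

There are $O(n)$ stars, so this uses $O(n\theta N)<N$ rows. Fill the data set with copies of $\Omega$. For stars, $a_S=t_SB/N$, and thus $\mu_{|S|}-Na_S^2/2=\gamma_S+O(B\theta)$. All other nonempty sets of size at most $d+1$ have $a_S=0$. Both $B\theta$ and $N\theta^3$ are $o(1/n)$. By (4) and (5),

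$$s(v,P)=N\ln2+\mu_1+s_0(v,P)+o(1/n)\qquad\text{for }P\subseteq\mathcal N_F(v). \tag{6}$$

Suppose instead that $P$ contains a vertex $u\notin\mathcal N_F(v)$. Then $\{u,v\}$ is not a star and contributes $\mu_2=\frac12\ln N+O(1)$ to (5). The other non-stars contribute positively, and the boundedly many stars containing $v$ contribute $O(1)$. For large $n$, such a parent set is worse than $\emptyset$. Hence every optimal DAG lies in $F$, whether or not the constraint $G$ is imposed.

Since $d\ge3$, every solution of Step 1 is admissible. By (6), if the formula is satisfiable, every optimal DAG is a solution. Otherwise no DAG is. The wiring and the constantly many possible values of $t_S$ can be fixed in advance. The data set can then be generated, and the returned DAG checked, by circuits of size $n^{O(1)}$. Section 4.1 completes the proof. ■

## 5. Discussion and Conclusion

We determined the complexity of optimal search on every individual super-structure, up to a polylogarithmic factor in the exponent and assuming (H). For general decomposable scores, the exponent is $\mathrm{tw}(G^2)$, or $w(G,b)$ when the lists of parent sets are limited. For BDeu and BIC with a fixed bound $d\ge3$ on the number of parents, it is $k=\mathrm{tw}(G)$ whenever the maximum degree is at most $2^{\mathrm{polylog}\,k}$. The lower bound holds for all degrees.

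This has a direct meaning for cluster-based search. Start from single vertices, and choose the order of merging that minimizes the largest number $K$ of edges leaving a cluster. For bounded degree, $K=\Theta(\mathrm{tw}(G))$ (Bienstock, 1990), and the number of parents is bounded automatically. The bound of Kojima et al. (2010) is then $2^{O(K\log K)}$ times a polynomial. By Theorem 4, no algorithm for the same graph and the same BDeu score can beat $2^{K/\mathrm{polylog}\,K}$ on all data sets. Substantially larger gains must come from properties of the data or from a better super-structure.

The results are asymptotic, and the powers of the logarithm are large. The hard data sets have dependencies near the detection threshold, so the theorems say nothing about data in which all dependencies are strong. We also leave open whether the exponent $\mathrm{tw}(G^2)$ is attained by BDeu when neither the sample size nor the number of parents is bounded.

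## References

P. Aboulker, S. Fiorini, T. Huynh, M. Macchia, and J. Seif. Extension complexity of the correlation polytope. *Operations Research Letters*, 47, 2019.

N. Alon, L. Babai, and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms*, 7, 1986.

N. Alon, O. Goldreich, and Y. Mansour. Almost k-wise independence versus k-wise independence. *Information Processing Letters*, 88, 2003.

D. Bienstock. On embedding graphs in trees. *Journal of Combinatorial Theory B*, 49, 1990.

M. Bonamy, Ł. Kowalik, J. Nederlof, M. Pilipczuk, A. Socała, and M. Wrochna. On directed feedback vertex set parameterized by treewidth. *WG*, 2018.

V. Chandrasekaran, N. Srebro, and P. Harsha. Complexity of inference in graphical models. *UAI*, 2008.

C. Chekuri and J. Chuzhoy. Degree-3 treewidth sparsifiers. *SODA*, 2015.

C. Chekuri and J. Chuzhoy. Polynomial bounds for the grid-minor theorem. *Journal of the ACM*, 63, 2016.

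C. Chekuri, S. Khanna, and F.B. Shepherd. Multicommodity flow, well-linked terminals, and routing problems. *STOC*, 2005.

J. Chen, R.D. Kleinberg, L. Lovász, R. Rajaraman, R. Sundaram, and A. Vetta. (Almost) tight bounds and existence theorems for single-commodity confluent flows. *Journal of the ACM*, 54, 2007.

D.M. Chickering. Learning Bayesian networks is NP-complete. In *Learning from Data*, Springer, 1996.

D.M. Chickering, D. Heckerman, and C. Meek. Large-sample learning of Bayesian networks is NP-hard. *Journal of Machine Learning Research*, 5, 2004.

J. Chuzhoy. Routing in undirected graphs with constant congestion. *STOC*, 2012.

J. Chuzhoy and R. Nimavat. Large minors in expanders. arXiv:1901.09349, 2019.

J. Chuzhoy and Z. Tan. Towards tight(er) bounds for the excluded grid theorem. *Journal of Combinatorial Theory B*, 146, 2021.

N. Friedman, I. Nachman, and D. Pe'er. Learning Bayesian network structure from massive datasets: The "sparse candidate" algorithm. *UAI*, 1999.

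R. Ganian and V. Korchemna. The complexity of Bayesian network learning: Revisiting the superstructure. *NeurIPS*, 2021.

M. Hajiaghayi. A polynomial-time sixth-power excluded grid theorem. arXiv:2611.16755, 2026.

D.R. Karger and C. Stein. A new approach to the minimum cut problem. *Journal of the ACM*, 43, 1996.

R. Khandekar, S. Rao, and U. Vazirani. Graph partitioning using single commodity flows. *Journal of the ACM*, 56, 2009.

J. Kleinberg and R. Rubinfeld. Short paths in expander graphs. *FOCS*, 1996.

K. Kojima, E. Perrier, S. Imoto, and S. Miyano. Optimal search on clustered structural constraint for learning Bayesian network structure. *Journal of Machine Learning Research*, 11:285–310, 2010.

T. Korhonen. A single-exponential time 2-approximation algorithm for treewidth. *FOCS*, 2021.

D. Marx. Can you beat treewidth? *Theory of Computing*, 6, 2010.

D. Marx, P. Seymour, and P. Wollan. Rooted grid minors. *Journal of Combinatorial Theory B*, 122, 2017.

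W.F. McColl. Planar crossovers. *IEEE Transactions on Computers*, C-30, 1981.

S. Ordyniak and S. Szeider. Parameterized complexity results for exact Bayesian network structure learning. *Journal of Artificial Intelligence Research*, 46, 2013.

E. Perrier, S. Imoto, and S. Miyano. Finding optimal Bayesian network given a super-structure. *Journal of Machine Learning Research*, 9:2251–2286, 2008.

H. Räcke. Minimizing congestion in general networks. *FOCS*, 2002.

S. Rao and S. Zhou. Edge disjoint paths in moderately connected graphs. *SIAM Journal on Computing*, 39, 2010.

B. Reed. Tree width and tangles: A new connectivity measure and some applications. In *Surveys in Combinatorics*, Cambridge University Press, 1997.

M. Studený, R. Hemmecke, and S. Lindner. Characteristic imset: A simple algebraic representative of a Bayesian network structure. *PGM*, 2010.
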